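# The Spectral Bias of Feature Learning: A Square-Root Law for Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks tend to fit the low-degree part of a target first. In the neural tangent kernel (NTK) regime this spectral bias is well understood: spherical harmonics of degree $k$ are learned in time $1/\mu_k$, where $\mu_k\asymp d^{-(k-1)}$ is an eigenvalue of the kernel. In this paper we determine what replaces this law when the network learns features. We train both layers of a two-layer ReLU network in the mean-field scaling, without noise or regularization, on a Gaussian random polynomial whose lowest degree is an even number $k\ge4$. We prove that as $d\to\infty$ the degree-$k$ component is learned at time
$$(1+o(1))\,\frac{k}{8\sqrt{k-1}}\cdot\frac{\log(1/\mu_k)}{\sqrt{\mu_k}}.$$
Its learning curve converges to a logistic curve, and the higher degrees remain unlearned for polynomially longer. The constant comes from the threshold energy of a spherical spin glass, whose gradient flow almost every neuron is shown to follow. The learning time and curve also hold for gradient descent with polynomial width, sample size and number of steps.

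## 1 Introduction

Over-parameterized networks can fit arbitrary labels, yet training does not treat all functions alike. Rahaman et al. (2019) and Xu et al. (2020) observed that the simple components of a target are fitted before the complicated ones. This *spectral bias* is one of the main candidate explanations for why such networks generalize.

Its standard explanation uses the neural tangent kernel (Jacot et al., 2018). Cao et al. (2019) proved that the residual of a wide two-layer ReLU network decays along each eigenspace of the kernel at a rate set by the eigenvalue. On a high-dimensional sphere, even degree $k$ takes time of order $d^{k-1}$. Their analysis requires the weights to stay near initialization, and they leave spectral bias beyond this regime as an open direction.

The natural setting for that question is the mean-field scaling (Chizat and Bach, 2018; Mei et al., 2018), in which the weights move far. Sharp learning times in this scaling have relied on special structure, such as a target depending on few directions or a quadratic activation. A typical harmonic of degree $k$ has about $d^k/k!$ independent coefficients and no preferred direction. To our knowledge, it was not known whether noiseless mean-field training learns such a function at all.

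In this paper we show that it does, and we compute the learning curve. Our contributions are the following.

1. We prove that a random harmonic of even degree $k\ge4$ is learned in time of order $\mu_k^{-1/2}\log(1/\mu_k)$, with the exact constant and a logistic limiting curve. The result covers every polynomial initialization scale below $\mu_k^{-1/2}$.
2. We establish spectral bias in this regime. If the target also has higher degrees, the network learns the lowest one and then stays on a long plateau.
3. We identify the learned features. The interaction between neurons reduces to a scalar change of time, and almost every neuron climbs the target to the threshold energy of the spherical $k$-spin model.
4. We transfer the learning curve to gradient descent on a finite network and a finite sample, with all resources polynomial in $d$.

## 2 Related Work

The spectrum of the NTK and its effect on learning were studied by Basri et al. (2019), Bietti and Mairal (2019), Cao et al. (2019) and Ghorbani et al. (2021). Bowman and Montúfar (2022) extended spectral bias to the test error of deep networks. Yang and Li (2026) obtained nearly minimax rates for low-degree polynomials. These results concern the kernel regime.

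In the mean-field regime, Chizat and Bach (2018) proved that the limit of the flow is optimal if it exists. Chizat et al. (2026) obtained polynomial rates for shallow ReLU networks on a sphere of fixed dimension, starting close to the target. Glasgow and Bruna (2026) control finite width uniformly in time, assuming a convergence rate at infinite width. Quantitative results are available for orthogonal teachers (Li et al., 2020), low-dimensional targets (Damian et al., 2022; Gerbelot and Mourrat, 2026) and quadratic networks (Martin et al., 2026). Nichani et al. (2022) allow a dense polynomial component, but learn it with the NTK.

Several works anticipate parts of our picture. Logistic curves arise in linear networks (Saxe et al., 2014). Bordelon et al. (2025) predict, in a solvable model, that feature learning can nearly double the time exponent on hard tasks. Montanari and Urbani (2025) use methods from spin glass physics to describe wide networks that fit noise through slow growth of their weights.

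The threshold energy goes back to Cugliandolo and Kurchan (1993). Subag (2021) attained it by an algorithm, and Huang and Sellke (2021) showed that Lipschitz algorithms cannot exceed it. Sellke (2023) proved that low-temperature Langevin dynamics reaches it. We need to control the noiseless flow and its top Hessian eigenvalue for times of order $\log d$, so we give a self-contained argument. It borrows Subag's uniform Hessian bounds. Its martingale step is close in spirit to the high-entropy step processes of Sandhu and Shi (2024), and its transport step to the state following of Sellke (2025).

## 3 Preliminaries

### 3.1 Notation

Let $S$ be the unit sphere of $\mathbb R^d$ and $\tau$ its uniform probability measure. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\tau)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{op}$ for the operator norm of a matrix or multilinear form. The spherical gradient and Hessian are $\nabla_S$ and $\operatorname{Hess}$, and $C^r$ norms use operator norms of derivatives.

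The space $\mathcal H_j$ of spherical harmonics of degree $j$ has dimension $N_j$ and orthonormal basis $(Y_{j,i})_i$. All limits are as $d\to\infty$, and constants $C$ do not depend on $d$. A quantity is *negligible* if it is $O(d^{-C})$ for every $C$.

### 3.2 Problem Setup

Inputs have law $\tau$. With $\sigma(z)=\max\{z,0\}$, the network is
$$f(x)=\frac1m\sum_{i=1}^m a_i\varphi_{w_i}(x),\qquad \varphi_w(x)=\sqrt d\,\sigma(w\cdot x).$$
Fix even integers $k'\ge k\ge4$ and real constants $c_j$. The target is
$$f^*=Y_k+\sum_{k<j\le k',\ j\text{ even}}c_jY_j,\qquad Y_j=N_j^{-1/2}\sum_i\xi_{j,i}Y_{j,i},$$
where $\xi=(\xi_{j,i})$ is standard Gaussian. Odd degrees above one are omitted because they are orthogonal to every such network. The initialization scale is $M_0=d^\gamma$ for a fixed real $\gamma$. The standard mean-field scale is $\gamma=0$.

> **Algorithm 1.** Draw $x_1,\dots,x_n\sim\tau$. Independently draw $\theta_i\sim\tau$ and uniform signs $s_i$, and set $(a_i,w_i)=\sqrt{M_0}\,(s_i,\theta_i)$. Run gradient descent on both layers for the loss $\frac1{2n}\sum_l(f(x_l)-f^*(x_l))^2$, with step size $m\eta$ and $\sigma'(0)=0$. Denote the network after $l$ steps by $f^{(l)}$.

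The corresponding *mean-field flow* has one neuron for each $(s,\theta_0)\in\{\pm1\}\times S$, started at $\sqrt{M_0}(s,\theta_0)$. We write $\mathrm E$ for the average over neurons and $\mathrm E_s$ for the average at a fixed sign. The flow is
$$f_t=\mathrm E[a_t\varphi_{w_t}],\qquad \frac{d}{dt}(a_t,w_t)=\nabla_{(a,w)}\langle a\varphi_w,f^*-f_t\rangle\big|_{(a_t,w_t)}.$$
It satisfies $f_0=0$ and preserves $a_t=s|w_t|$. We set $M_t=\mathrm E|w_t|^2$.

### 3.3 Integral Operator and Neural Tangent Kernel

The operator $(Lg)(\theta)=\langle\varphi_\theta,g\rangle$ acts on $\mathcal H_j$ as a scalar $\beta_j$, and $|\beta_j|\asymp d^{-j/2}$ for even $j$. The NTK at initialization has quadratic form $M_0\int(2(Lg)^2+|\nabla_SLg|^2)\,d\tau$. Its eigenvalue on $\mathcal H_j$ is therefore $M_0\mu_j$, where
$$\mu_j=\beta_j^2\,(2+j(j+d-2)).$$
For even $j\ge2$ we have $\mu_j\asymp d^{-(j-1)}$. The linearized network learns $Y_k$ along the curve $1-e^{-M_0\mu_kt}$.

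## 4 Main Results

### 4.1 Convergence Analysis of the Mean-Field Flow

Define
$$E_\infty=2\sqrt{\frac{k-1}{k}},\qquad \nu_k=\frac{4\sqrt{k-1}}{k}\sqrt{\mu_k},\qquad t_*=\inf\{t:\langle f_t,Y_k\rangle=\tfrac12\}.$$

**Theorem 4.1.** Let $\gamma<(k-1)/2$. The following hold in probability over the target.

(i) The learning time is $t_*=\big(\frac{k-1}2-\gamma+o(1)\big)\,\nu_k^{-1}\log d$.

(ii) For every deterministic $\bar t=o(\mu_{k+2}^{-1/2})$,
$$\sup_{0\le t\le\bar t}\Big\|f_t-\frac{Y_k}{1+e^{-\nu_k(t-t_*)}}\Big\|\to0.$$

(iii) At time $t_*$ we have $M_{t_*}\asymp d^{(k-1)/2}$, and all but a vanishing fraction of neurons satisfy $|Y_k(w/|w|)|=(E_\infty+o(1))\sqrt d$.

For $\gamma=0$, part (i) is the formula in the abstract. Degree $k$ takes time of order $d^{(k-1)/2}\log d$, whereas the linearization of the same network takes time of order $d^{k-1}$.

Part (ii) is the spectral bias. Since $\mu_{k+2}^{-1/2}\asymp t_*\,d/\log d$, the network remains close to the lowest component of the target long after learning it. Part (iii) shows how far training is from the kernel regime: at initialization, $Y_k(w/|w|)$ is of order one.

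**Remark 4.2.** The mechanism is as follows. Without interaction, each neuron would run gradient ascent on $\pm LY_k$, and its squared norm would grow at rate $\nu_k$. The difficulty is that the interaction is strong. In low degrees it is polynomially stronger than this driving force.

We show that its net effect is to multiply the force by a scalar $\alpha_t$. The error in this statement has mean zero by symmetry, and we prove that it is insensitive to the target. Gaussian concentration then makes it uniformly small. The sensitivity bound survives for logarithmically many growth times because neurons at the threshold energy have asymptotically no unstable direction.

### 4.2 Convergence of Gradient Descent on Finite Networks

**Theorem 4.3.** In the setting of Theorem 4.1 there is a constant $D$ with the following property. If $m,n,\eta^{-1}\ge d^D$, then for every fixed $B>0$, Algorithm 1 satisfies
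$$\max_{l:\ l\eta\le t_*+B/\nu_k}\Big\|f^{(l)}-\frac{Y_k}{1+e^{-\nu_k(l\eta-t_*)}}\Big\|\to0\quad\text{in probability.}$$

In particular, gradient descent from the standard mean-field scale learns $f^*=Y_k$ to any fixed test error with polynomial resources.

**Remark 4.4.** We do not optimize $D$. The square-root law concerns the training time $l\eta$. The tangent kernel grows with $M_t$, which restricts the step size, so we claim no saving in iterations or samples over kernel methods.

## 5 Conclusion

We have found the asymptotically exact learning curve of a two-layer ReLU network on random spherical harmonics in the feature learning regime. Spectral bias persists, but its time scale is the inverse square root of the kernel eigenvalue, up to a logarithm, and its constant is a spin glass threshold. Our results do not cover $k\le2$, worst-case harmonics, or the later stages in which higher components are learned. The last of these is a natural next problem.

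## Appendix A: A Review on Spherical Harmonics and Gaussian Concentration

Let $P_j$ be the Gegenbauer polynomial with $P_j(1)=1$, so that $\sum_iY_{j,i}(\theta)Y_{j,i}(v)=N_jP_j(\theta\cdot v)$. For fixed $j$,
$$N_j=(1+O(1/d))\,d^j/j!,\qquad d^{j/2}P_j(z/\sqrt d)=\mathrm{He}_j(z)+O(1/d)\ \text{ coefficientwise}.\tag{A.1}$$
By the Funk–Hecke formula, $d^{j/2}\beta_j$ converges to the Gaussian mean of $\sigma\,\mathrm{He}_j$, which is nonzero for even $j$. Moreover $\langle\varphi_\theta,\varphi_v\rangle=\kappa(\theta\cdot v)$, where
$$\kappa(q)=\frac{q(\pi-\arccos q)+\sqrt{1-q^2}}{2\pi}=\sum_j\beta_j^2N_jP_j(q).$$
We extend $p\in\mathcal H_j$ to $\mathbb R^d$ as $\langle\mathbf P,x^{\otimes j}\rangle$, with $\mathbf P$ symmetric and traceless. Then $\partial_ip\in\mathcal H_{j-1}$, and
$$\|p\|_\infty\le\sqrt{N_j}\|p\|,\qquad\|\mathbf P\|_F\asymp d^{j/2}\|p\|,\qquad\sum_i\|\partial_ip\|^2=j(2j+d-2)\|p\|^2.\tag{A.2}$$

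An even polynomial $p$ of bounded degree on $S$ is the restriction of a homogeneous polynomial. Polarization gives
$$\|p\|_{C^r}\le C\|p\|_\infty.\tag{A.3}$$
Hence $\|p\|_\infty$ is at most twice the maximum of $|p|$ over a fixed net of $e^{Cd}$ points. In particular, with probability tending to one,
$$\|Y_j\|_\infty\le C\sqrt d,\qquad \big|\|Y_j\|-1\big|\le1/d\quad(k\le j\le k').\tag{A.4}$$

Finally, we use the Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2). Let $F$ be a locally Lipschitz map into a finite-dimensional normed space, and let $g,g'$ be independent standard Gaussian vectors. For $p\ge1$,
$$\|F(g)-\mathbb EF(g)\|_{L^p}\le\tfrac\pi2\|DF(g)g'\|_{L^p}.\tag{A.5}$$
For scalar $F$ this is the $L^p$ Poincaré inequality, which extends to Sobolev functions. We apply it on $S$ by writing $\theta_0=g/|g|$.

## Appendix B: Proof of Main Theorems

### B.1 Reformulation

Set $\varepsilon=|\beta_k|\sqrt d\asymp d^{-(k-1)/2}$ and $h=\varepsilon^{-1}LY_k=\pm Y_k/\sqrt d$. Then $\nu_k=2E_\infty\varepsilon(1+O(1/d))$. **In the appendices, time is multiplied by $\varepsilon$.** With $\theta=w/|w|$ and $\rho=e^\ell=|w|^2$, the flow becomes
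$$\dot\ell=2sV_t(\theta),\quad\dot\theta=s\nabla_SV_t(\theta),\quad V_t=\varepsilon^{-1}L(f^*-f_t),\quad f_t=\mathrm E[s\rho_t\varphi_{\theta_t}].\tag{B.1}$$

The kernel $\kappa(\theta\cdot v)$ is $C^2$ on $S\times S$. Thus (B.1) is an ODE with $C^1$ right side on the continuous functions of $(s,\theta_0)$. The loss decreases, so $\|f_t\|\le2\|f^*\|$, and the solution is global and $C^1$ in $\xi$.

By uniqueness, the solution commutes with rotations, $\theta_t$ is odd in $\theta_0$, and $f_t,V_t$ are even. Replacing $\xi$ by $-\xi$ exchanges the two signs and negates $V_t$.

Since $V_t\in C^2$, the law of $\theta_t$ has a bounded density, locally uniformly in $(t,\xi)$. Also $|\kappa^{(i)}(q)|\le C(1-q^2)^{-i}$. For large $d$ we may therefore differentiate under $\mathrm E$. It follows that $V_t\in C^{2k}(S)$ and its derivative in $\xi$ are continuous in $(t,\xi)$.

Extend $\nabla_SV_t$ to the vector field $B_t(x)=|x|\nabla_SV_t(x/|x|)$. On $S$,
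$$DB_t(\theta)=\operatorname{Hess}V_t(\theta)+\nabla_SV_t(\theta)\,\theta^\top-\theta\,\nabla_SV_t(\theta)^\top.\tag{B.2}$$
Its symmetric part is $\operatorname{Hess}V_t$, extended by zero in the radial direction. Let $\Pi_{t,u}\in\mathbb R^{d\times d}$ be the Jacobian of the flow of $sB$ from time $u$ to time $t$ along a neuron. Homogeneity gives $\Pi_{t,u}\theta_u=\theta_t$.

For $u\le t$ define
$$\Sigma^s_{t,u}=d\,\mathrm E_s[\theta_u\theta_t^\top],\qquad R^s_{t,u}=\mathrm E_s\Pi_{t,u},\qquad M^s_t=\mathrm E_s\rho_t.$$
A bar over a matrix denotes its trace divided by $d$. Define the scalar $\alpha_t$ by
$$\alpha_t=1-\int_0^t\Gamma_{t,u}\alpha_u\,du,\qquad\Gamma_{t,u}=\frac{k\varepsilon}2\sum_{s=\pm1}M_t^s(\bar\Sigma^s_{t,u})^{k-1}\bar R^s_{t,u}.\tag{B.3}$$

Fix an even $J\ge\max\{k',8k\}$, and split $V=V^\flat+V^\sharp$ into degrees at most $J$ and above $J$. Let $Q^s_t$ be the bilinear form $(p,q)\mapsto\mathrm E_s[p(\theta_t)q(\theta_t)]-\langle p,q\rangle$ on polynomials of degree at most $k-2$, equipped with the $L^2(\tau)$ norm. We collect the errors to be controlled in
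$$X_{t,u}=\Big(d^{1/4}(V_t^\flat-\alpha_th),\ \ d^{1/3}(\Sigma^s_{t,u}-\bar\Sigma^s_{t,u}I),\ \ d^{1/3}(R^s_{t,u}-\bar R^s_{t,u}I),\ \ d^{1/3}Q^s_t\Big)_{s=\pm1}.$$
Its norm is the maximum of the supremum norm of the first entry and the operator norms of the others.

### B.2 Proof of Theorem 4.1

The first lemma describes a neuron without interaction.

**Lemma B.1.** For all $A,\delta>0$ there is $T$ such that the following holds with probability tending to one. Outside a set of initial points of measure at most $d^{-1/\delta}$, the flow $\dot\vartheta=\nabla_Sh(\vartheta)$ satisfies
$$|h(\vartheta_t)-E_\infty|\le\delta,\quad|\nabla_Sh(\vartheta_t)|\le\delta,\quad\operatorname{Hess}h(\vartheta_t)\preceq\delta I\qquad(T\le t\le2A\log d).$$

Take $A=k+|\gamma|$. By a diagonal argument, the lemma holds for some $\delta=\delta_d\to0$ with $T=T_d\le\log\log\log d$. Let $\mathcal G$ be the set of $\xi$ for which (A.4) holds and this conclusion holds for both $h$ and $-h$. It is invariant under rotations and under $\xi\mapsto-\xi$, and its probability tends to one.

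Fix $\alpha_*\in(0,1/4)$. Call $(\xi,t)$ *admissible* if $\operatorname{dist}(\xi,\mathcal G)<d^{1/4}$, $t\le A\log d$, and
$$\|X_{t',u}\|\le2,\qquad\alpha_*/2\le\alpha_{t'}\le2\qquad\text{for all }u\le t'\le t.$$
Write $z_t=\langle f_t,Y_k\rangle=\varepsilon\mathrm E[s\rho_th(\theta_t)]$. The next two lemmas hold uniformly over admissible pairs, at all times up to $t$.

**Lemma B.2.** There are a deterministic $t_0=O(\log\log\log d)$ and a set of *good* neurons with negligible complement such that:

(a) $\|V-\alpha h\|_{C^{2k}}=O(d^{-1/4})$. In particular $\|V\|_{C^{2k}}\le C$, with $C$ independent of $\alpha_*$.

(b) From time $t_0$ on, good neurons satisfy $sh(\theta)=E_\infty+o(1)$, $|\nabla_SV(\theta)|=o(1)$ and $s\operatorname{Hess}V(\theta)\preceq o(1)I$. At these times $z=(E_\infty+o(1))\varepsilon M$ and $\dot M=(2E_\infty\alpha+o(1))M$.

(c) $\varepsilon M\le C$ and $\int_0^t\varepsilon M_u\,du\le C$. Up to time $t_0$ we have $M=d^{\gamma+o(1)}$.

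**Lemma B.3.** The operator norms of $D_\xi X$ and $D_\xi\alpha$ are $O(d^{-1/2})$. For standard Gaussian $\xi'$ and each fixed $p$, we have $\|(D_\xi X)\xi'\|_{L^p(\xi')}\le d^{-1/12+o(1)}$.

The proof of the theorem has three steps. We show that $X$ stays small, solve the resulting scalar equation, and then treat late times.

*Proof of Theorem 4.1.* **Step 1: the errors stay small.** Let $\psi:[0,\infty)\to[0,1]$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$ and be linear in between. For $t\le A\log d$ set
$$\chi_t(\xi)=\psi\big(2d^{-1/4}\operatorname{dist}(\xi,\mathcal G)\big)\ \psi\Big(\sup_{u\le t'\le t}\|X_{t',u}\|\Big)\ \psi\Big(1+\frac2{\alpha_*}\sup_{t'\le t}\operatorname{dist}\big(\alpha_{t'},[\alpha_*,\tfrac32]\big)\Big).$$
This function is locally Lipschitz and invariant under rotations and $\xi\mapsto-\xi$. Where it is positive, $(\xi,t)$ is admissible. Lemma B.3 therefore gives $|\nabla\chi_t|=O(d^{-1/4})$ almost everywhere.

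We claim that $\mathbb E_\xi[\chi_tX_{t,u}]=0$. The first entry is odd in $\xi$. The means of the matrix entries are traceless and commute with all rotations, so they vanish. For the last entry, the $\chi_t$-weighted average of the law of $\theta_t$ is rotation invariant, so it equals $\mathbb E_\xi[\chi_t]\,\tau$.

By (A.5) and Lemma B.3, $\|\chi_tX_{t,u}\|_{L^p(\xi)}\le d^{-1/12+o(1)}$ for every $p$. Hence $\|\chi_tX_{t,u}\|\le d^{-1/20}$ with probability tending to one, simultaneously on any given grid of polynomially many times. On admissible pairs, $X_{t,u}$ is $d^C$-Lipschitz in $(t,u)$ by (B.1), (B.3) and Lemma B.2(a). We choose a grid of mesh $d^{-C-1}$ and work on this event intersected with $\mathcal G$.

Here $\|X_{0,0}\|=O(d^{-3/4})$, so $\chi_0=1$. Let $t_1$ be the largest $t\le A\log d$ with $\chi_t=1$. Rounding times down to the grid shows that $\|X_{t,u}\|=o(1)$ for all $u\le t\le t_1$. By continuity, either $t_1=A\log d$ or $\alpha_{t_1}\in\{\alpha_*,3/2\}$.

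**Step 2: the scalar equation.** Let $t\le t_1$ and $U=V-\alpha h$. We have
$$\langle U,Y_k\rangle=\pm d^{-1/2}\big((1-\alpha)\|Y_k\|^2-z\big).$$
The Poincaré inequality on $S$ and Lemma B.2(a) bound the left side by $O(d^{-3/4})$. Thus $z=1-\alpha+o(1)$. Next, (A.4) gives, at all times,
$$|\langle f_t,f^*-Y_k\rangle|\le M_t\|L(f^*-Y_k)\|_\infty\le C\varepsilon M_t/d.\tag{B.4}$$
Also $\langle f,f^*-f\rangle=\varepsilon\mathrm E[s\rho V(\theta)]=\alpha z+o(1)$. Together these give $\|f\|^2=z^2+o(1)$, and hence
$$\|f_t-z_tY_k\|=o(1)\qquad(t\le t_1).\tag{B.5}$$

Put $\zeta=E_\infty\varepsilon M$. By Lemma B.2, $z=\zeta+o(1)$ on $[0,t_1]$, and both are $o(1)$ up to time $t_0$. So $\alpha=1-\zeta+o(1)<3/2$ and $t_1>t_0$. Since $1-\zeta\ge\alpha_*-o(1)$, Lemma B.2(b) yields
$$\frac d{dt}\log\frac{\zeta}{1-\zeta}=2E_\infty+o(1)\ \text{ on }[t_0,t_1],\qquad\log\zeta_{t_0}=\Big(\gamma-\frac{k-1}2+o(1)\Big)\log d.$$
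Our choice of $A$ now excludes $t_1=A\log d$. Therefore $\alpha_{t_1}=\alpha_*$, $t_0<t_*<t_1$ and $\zeta_{t_*}=1/2+o(1)$.

Integrating the last display proves (i). With (B.5) it also proves the approximation in (ii) on $[0,t_1]$. Part (iii) follows from Lemma B.2(b).

**Step 3: late times.** As in Wojtowytsch and E (2020), the second moment grows at most linearly:
$$\varepsilon\dot M=2\langle f,f^*-f\rangle\le\|f^*\|^2/2.$$
The horizon in (ii) is $o(d)$ in rescaled time, so (B.4) is $o(1)$ up to it. Since the loss decreases, for $t\ge t_1$ in this range,
$$\|f_t-Y_k\|^2\le\|f_{t_1}-Y_k\|^2+o(1)=\alpha_*^2+o(1).$$
The logistic factor is at least $1-\alpha_*-o(1)$ at these times. The error in (ii) is thus at most $2\alpha_*+o(1)$, and $\alpha_*$ was arbitrary. ∎

### B.3 Proof of Theorem 4.3

Choose $\alpha_*$ so small that $t_1$ exceeds the horizon of the theorem, and condition on a target in the event above. The exponents $C$ below do not depend on $\alpha_*$.

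Write $\mathbf z=(a,w)$ and $\Phi(\mathbf z)=a\varphi_w$. Let $\mathbf z_i(t)$ be the linearly interpolated iterates, and let $\bar{\mathbf z}_i(t)$ be the mean-field neuron with the same initial value. Set $\Delta_i=\mathbf z_i-\bar{\mathbf z}_i$ and $\Delta^*_t=\sup_{u\le t}\max_i|\Delta_i(u)|$. Lemma B.2(a) gives $d^{-C}\le|\bar w_i|\le d^C$. We argue while $\Delta^*_t\le d^{-C-1}$.

In this region $D\Phi$ is bounded and $\frac12$-Hölder into $L^2(\tau)$, with constants $d^C$. Indeed, two half-spaces differ on a set whose measure is proportional to their angle.

Each coordinate of the empirical gradient, multiplied by $m$, is a combination of sample means with total weight at most $d^C$. The functions averaged are $f^*(x)x_i$ or $x_ix_{i'}$, multiplied by indicators of at most two half-spaces. These sets have VC dimension $O(d)$. With probability tending to one, the sampling error is therefore uniformly at most $d^Cn^{-1/2}$.

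The error $e_t=\|m^{-1}\sum_i\Phi(\bar{\mathbf z}_i)-f_t\|$ is that of an i.i.d. average. So $\int_0^{t_1}e_t\,dt\le d^Cm^{-1/2}$ with probability tending to one.

The mean-field force $\nabla_{\mathbf z}[a|w|V_t(w/|w|)]$ is $C$-Lipschitz near each $\bar{\mathbf z}_i$. Expanding the remaining part of the force gives
$$\dot\Delta_i=O(|\Delta_i|)-(\mathbf K\Delta)_i+O(d^Cr_t),\qquad r_t=e_t+n^{-1/2}+\eta^{1/2}+(\Delta^*_t)^{3/2},$$
where $(\mathbf K\Delta)_i=\varepsilon^{-1}D\Phi(\bar{\mathbf z}_i)^*\,m^{-1}\sum_lD\Phi(\bar{\mathbf z}_l)\Delta_l$.

The operator $\mathbf K$ is positive semidefinite and $t_1\le A\log d$. Gronwall's inequality therefore bounds the root mean square of the $\Delta_i$ by $d^C\int_0^tr_u\,du$. This bounds each $(\mathbf K\Delta)_i$ in the same form. A second application, neuron by neuron, gives $\Delta^*_t\le d^C\int_0^tr_u\,du$.

For large $D$, continuity now yields $\Delta^*_{t_1}\le d^{C-D/2}$. Since $e_t$ is $d^C$-Lipschitz in time, its supremum also tends to zero. The finite network is thus uniformly within $o(1)$ of $f_t$, and Theorem 4.1 applies. ∎

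## Appendix C: Proof of Lemmas in Appendix B

### C.1 Proof of Lemma B.1

We work on the event $\|h\|_\infty\le C$ and use two lemmas about the landscape of $h$.

**Lemma C.1.** (a) For each $\delta>0$ there is $K$ such that, with probability tending to one, the $K$-th largest eigenvalue of $\nabla^2h(\theta)$ is at most $kE_\infty+\delta$ for all $\theta\in S$.

(b) For each fixed $n$, in probability and uniformly in $\theta_1,\dots,\theta_n\in S$,
$$\frac1d\operatorname{tr}\big[\nabla^2h(\theta_1)\cdots\nabla^2h(\theta_n)\big]=\sum_\pi\prod_{\{i,j\}\in\pi}k(k-1)(\theta_i\cdot\theta_j)^{k-2}+o(1),$$
where $\pi$ ranges over the noncrossing pairings of $\{1,\dots,n\}$.

**Lemma C.2.** Fix $\delta\in(0,1)$ and assume the conclusion of Lemma C.1(a). Let $F:S\to S$ be odd and $C^1$, with $\|DF\|_{op}$ of size $O(d^{1/20})$ in every $L^p(\tau)$, $p<\infty$. Suppose that $h(F)\ge E_\infty-\delta$ outside a negligible set. Then, outside a negligible set,
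$$h(F)\le E_\infty+C_1\delta,\qquad\operatorname{Hess}h(F)\preceq C_1\sqrt\delta\,I,$$
where $C_1$ depends only on $k$.

*Proof of Lemma B.1.* It suffices to prove the bounds with $C\sqrt\delta$ in place of $\delta$, outside a negligible set, for all small $\delta$. In this proof, $B$ and $\Pi$ refer to the flow of $h$.

**Step 1: reaching the threshold.** The matrix $DB$ equals $\nabla^2h-khI$ plus a bounded matrix of rank at most two. For fixed $T$, expand $\Pi_{T,0}$ in its uniformly convergent time-ordered series. Lemma C.1(b) gives, uniformly in the initial point,
$$\frac{\operatorname{tr}\Pi_{T,0}}d=e^{-k\int_0^Th(\vartheta_t)dt}\sum_{n,\pi}\int_{T>u_1>\dots>u_n>0}\ \prod_{\{i,j\}\in\pi}k(k-1)(\vartheta_{u_i}\cdot\vartheta_{u_j})^{k-2}\,du+o(1).$$
This is the series for the response function studied by Guionnet and Mazza (2005). All its terms are nonnegative because $k$ is even.

Cut $[0,T]$ into windows of length $T_1$. Call a window slow if the path has length at most $c$ in it. Since $\int|\dot\vartheta|^2\le2\|h\|_\infty$, at most $CT_1/c^2$ windows are not slow.

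Keep only the terms in which each pair lies within one slow window. Their sum factorizes over windows. Overlaps in a slow window are at least $1-c$. Its factor is therefore at least the mean of $e^{T_1x}$ under the semicircle law with edge $kE_\infty(1-c)^{(k-2)/2}$. For small $c$ and then large $T_1$, this is at least $e^{k(E_\infty-\delta/4)T_1}$.

If $h(\vartheta_T)\le E_\infty-\delta/2$, the same inequality holds at earlier times. Then $d^{-1}\operatorname{tr}\Pi_{T,0}\ge e^{k\delta T/4-C(\delta)}-1\ge9$, once $T$ is a large multiple of $T_1$. For every initial point, this normalized trace is at least $-1$.

On the other hand, apply the divergence theorem to the $1$-homogeneous flow map on the unit ball. It gives
$$\int d^{-1}\operatorname{tr}\Pi_{T,0}\,d\tau=\int\vartheta_T\cdot\vartheta_0\,d\tau\le1.$$
So $h(\vartheta_T)\le E_\infty-\delta/2$ on a set of measure at most $1/5$. The function $h(\vartheta_T)$ is $Ce^{CT}$-Lipschitz in $\vartheta_0$. By concentration on the sphere and monotonicity, $h(\vartheta_t)\ge E_\infty-\delta$ for all $t\ge T$ outside a negligible set.

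**Step 2: logarithmic times.** Let $\delta'=2C_1\sqrt\delta$, with $\delta$ so small that $6A\delta'<1/20$. For $T\le t\le2A\log d$ define
$$\Theta_t(\vartheta_0)=\min\Big\{3\delta',\ \max_{T\le u\le t}\lambda_{\max}(\operatorname{Hess}h(\vartheta_u))\Big\}.$$
Where $\Theta_t<3\delta'$, (B.2) gives $\|\Pi_{u,0}\|_{op}\le e^{CT+3\delta't}\le d^{1/20}$ for $u\le t$. Thus $\Theta_t$ is globally $Cd^{1/20}$-Lipschitz.

Suppose that $\int\Theta_t\,d\tau\le2\delta'$. By concentration, $\Theta_t<3\delta'$ outside a negligible set. Also $\|\Pi_{u,0}\|_{op}\le d^C$ everywhere. So Lemma C.2 applies to $F=\vartheta_u$, uniformly in $u\in[T,t]$. A union bound over a grid of small constant mesh gives $\int\Theta_t\,d\tau\le\delta'+o(1)$.

At $t=T$, Lemma C.2 applies without the supposition. By continuity in $t$, the bound and the conclusions of Lemma C.2 persist up to time $2A\log d$. Hence, outside a negligible set, $\operatorname{Hess}h\preceq\delta'I$ and $-\delta\le h-E_\infty\le C_1\delta$ on the whole interval.

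Along such a path, $\int_T^{2A\log d}|\nabla_Sh|^2dt\le C\delta$. Since $\big|\frac d{dt}|\nabla_Sh|^2\big|\le C|\nabla_Sh|^2$, we get $|\nabla_Sh|^2\le C\delta$ throughout. ∎

### C.2 Proof of Lemma B.2

For a function $Z$ of the neuron, write $Z\prec r$ or $Z=O_\prec(r)$ if $(\mathrm E|Z|^p)^{1/p}\le d^{o(1)}r$ for each fixed $p$. The notation also applies to nonrandom quantities. All such bounds are uniform over admissible pairs, earlier times, and the fixed unit vectors and polynomials involved. Integration over time preserves them.

Call a function of $\theta_0=g/|g|$ *regular* if its $i$-th derivative in $g$ has operator norm $\prec d^{-i/2}$ for $0\le i\le2k-2$.

*Proof.* We first argue on an interval where $\|V^\sharp\|_{C^{2k}}\le1/d$, which holds initially because $V_0^\sharp=0$. On this interval, (a) follows from admissibility and (A.3).

Choose a point of $\mathcal G$ within $d^{1/4}$ of $\xi$, with landscape $h_0$. By (A.2), $\|h-h_0\|_\infty\le d^{-1/4}$. Let $\vartheta$ be the gradient flow of $sh_0$ from $\theta_0$. Call the neuron good if $\vartheta$ satisfies Lemma B.1, and set $t_0=2T_d/\alpha_*$.

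Below, $\omega_t$ denotes a rate that equals $C$ before $t_0$ and $o(1)$ afterwards, so that $\int\omega=o(\log d)$. For a good neuron, the distance $\Delta$ between $\theta_t$ and $\vartheta$ at time $\int_0^t\alpha$ satisfies, by (B.2),
$$\dot\Delta\le(\omega_t+C\Delta)\Delta+Cd^{-1/4}.$$
Thus $\Delta\le d^{-1/4+o(1)}$, which proves the statements about good neurons in (b).

Consequently, good neurons have $\ell_t=\log M_0+2E_\infty\int_0^t\alpha+o(\log d)$, while all neurons have $|\ell_t|\le C\log d$. The other neurons therefore contribute negligibly to $M$, $z$ and $\dot M=2\mathrm E[s\rho V]$. This proves the rest of (b), and shows that $\rho/M=d^{o(1)}$ on good neurons.

Before $t_0$ we have $M=M_0e^{O(t_0)}$. After $t_0$, the bound $|z|\le C$ gives $\varepsilon M\le C$, and $\dot M\ge\alpha_*M/2$ bounds its integral. This proves (c).

By (B.2),
$$\|\Pi_{t,u}\|_{op}\le e^{\int_u^t\omega}\ \text{ on good neurons},\qquad\|\Pi_{t,u}\|_{op}+\|\Pi_{t,u}^{-1}\|_{op}\le d^C\ \text{ on all neurons}.\tag{C.1}$$
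Each higher derivative of $\theta_t$ or $\Pi_{t,u}$ in $\theta_0$ solves a linear equation with propagator $\Pi$. Its source is a polynomial in lower derivatives and the bounded derivatives of $B$. Derivatives of $\ell_t$ are time integrals of such polynomials. By induction, all of these are at most $d^{o(1)}$ on good neurons and at most $d^C$ everywhere. Hence, for unit vectors $v,v'$,
$$v\cdot\theta_t,\quad v^\top\Pi_{t,u}v',\quad\rho_t/M_t\quad\text{are regular}.\tag{C.2}$$
The Poincaré inequality and oddness of $\theta_t$ then give
$$v\cdot\theta_t\prec d^{-1/2},\qquad\rho_t-M_t^s\prec d^{-1/2}M_t.\tag{C.3}$$

It remains to improve the bound on $V^\sharp$. We have
$$V_t^\sharp(v)=-\varepsilon^{-1}\mathrm E[s\rho_t\kappa_J(v\cdot\theta_t)],\qquad\kappa_J=\sum_{j>J}\beta_j^2N_jP_j.$$
Let $\tilde\kappa$ be $\kappa$ minus its Taylor polynomial of degree $J$ at zero. Then $\tilde\kappa-\kappa_J$ is the projection of $\tilde\kappa$ onto degrees at most $J$, and it has norm $O(d^{-(J+1)/2})$. By (A.1), its coefficients as a polynomial in $\sqrt d\,q$ obey the same bound. Thus
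$$|\kappa_J^{(i)}(q)|\le C(|q|+d^{-1/2})^{J+1-i}\qquad(|q|\le1/2,\ i\le2k).$$
The event $|v\cdot\theta_t|>1/2$ is negligible by (C.3). Each fixed negative moment of $1-(v\cdot\theta_t)^2$ is at most $d^C$, because the inverse flow is $d^C$-Lipschitz. The Cauchy–Schwarz inequality and $J\ge8k$ now give
$$\kappa_J^{(i)}(v\cdot\theta_t)\prec d^{-3k}\qquad(i\le2k).\tag{C.4}$$
Therefore $\|V^\sharp\|_{C^{2k}}\prec\varepsilon^{-2}d^{-3k}=o(1/d)$. By continuity, our interval extends to all of $[0,t]$. ∎

### C.3 Proof of Lemma B.3

Define $\langle p,q\rangle_1=\int(2pq+\nabla_Sp\cdot\nabla_Sq)\,d\tau$, with norm $\|\cdot\|_1$. Thus $\|p\|_1\asymp\sqrt d\|p\|$ on $\mathcal H_j$ for $j\ge1$. The following two lemmas hold on admissible pairs.

**Lemma C.3.** Let $p\in\mathcal H_j$, and evaluate $p$ and its Euclidean derivatives at $\theta_t$.

- If $j\le k-1$, then $p\prec\|p\|$.
- If $j\le k$, then $|p|+|\nabla p|\prec\|p\|_1$ and $\|\nabla^2p\|_F\prec\sqrt d\,\|p\|_1$.
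- If $j$ is even and $k\le j\le J$, then $|p|+|\nabla p|\prec d^{(j-k)/4}\|p\|_1$.

**Lemma C.4.** Fix $s$ and a unit vector $v$. Put $Z=\sqrt d\,v\cdot\theta_t$ and $\Lambda=d^{(k-1)/2}$. There is a polynomial $\mathcal A$ with $\mathcal A(Z)-\mathrm{He}_{k-1}(Z)\prec d^{-1/3}$ such that, for all $u\le t$ and $p\in\mathcal H_j$,
$$\mathrm E_s\big[\mathcal A(Z)\,v^\top\Pi_{t,u}\nabla p(\theta_u)\big]=\begin{cases}O_\prec(d^{-1})\|p\|_1,&2\le j\le k-2,\\[2pt] k!\,\Lambda^{-1}(\bar\Sigma^s_{t,u})^{k-1}\bar R^s_{t,u}\,p(v)+O_\prec(d^{-1/3})\|p\|_1,&j=k.\end{cases}$$

*Proof of Lemma B.3.* In this proof, $\delta$ denotes the derivative along a direction in $\xi$ of length $\sqrt{N_k}$. A subscript $j$ denotes projection onto $\mathcal H_j$. The function $y=\delta f^*$ satisfies $\|y_k\|\le1$ and $\|y_j\|\le C/d$ for $j>k$.

Put $W=\delta V=\varepsilon^{-1}L(y-\delta f)$, which is even. Differentiating (B.1) gives
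$$\dot{\delta\ell}=2s(\nabla_SV\cdot\delta\theta+W),\qquad\dot{\delta\theta}=s(DB\,\delta\theta+\nabla_SW),\tag{C.5}$$
$$\langle\delta f,q\rangle=\varepsilon\,\mathrm E[s\rho(p\,\delta\ell+\nabla_Sp\cdot\delta\theta)],\qquad p=\varepsilon^{-1}Lq.\tag{C.6}$$
If $q\in\mathcal H_j$ with $j$ even and $k\le j\le J$, then $\|p\|_1\asymp d^{(k-j)/2}\|q\|$. Lemma C.3 gives
$$|p(\theta_t)|+|\nabla p(\theta_t)|\prec d^{-(j-k)/4}\|q\|.\tag{C.7}$$

**Step 1: the neurons.** Let $e=M^{-1}\mathrm E[\rho((\delta\ell)^2/2+|\delta\theta|^2)]$. By (B.2), (C.5) and (C.6),
$$\dot e=\frac1M\mathrm E\Big[\rho\Big(\big(2sV-\tfrac{\dot M}M\big)\big(\tfrac{(\delta\ell)^2}2+|\delta\theta|^2\big)+2s\,\delta\ell\,\nabla_SV\cdot\delta\theta+2s\operatorname{Hess}V[\delta\theta,\delta\theta]\Big)\Big]+\frac{2\langle\delta f,y-\delta f\rangle}{\varepsilon M}.$$
Dropping $-\|\delta f\|^2$ and using (C.6)–(C.7), we bound the last term by $d^{o(1)}\sqrt e$. The first term is at most $Ce$, so $e\le d^C$. This crude bound gives $\|W\|_{C^1}\le d^C$. By (C.5), it follows that $|\delta\ell|+|\delta\theta|\le d^C$ for every neuron.

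The neurons that are not good thus contribute negligibly. Lemma B.2(b) now gives $\dot e\le\omega_te+d^{o(1)}\sqrt e+1$. Hence $e\prec1$, and so
$$\mathrm E[(\delta\ell)^2+|\delta\theta|^2]\prec1.\tag{C.8}$$

**Step 2: degrees at least $k$.** From (C.6)–(C.8) and $\varepsilon M\le C$ we obtain $\|\delta f_j\|\prec d^{-(j-k)/4}$ for $k\le j\le J$. In particular $\|W_k\|_1\prec1$.

For $k<j\le J$ we have $\|y_j-\delta f_j\|\prec d^{-1/2}$, and we apply (C.7), (A.3) and $\|Lq\|_\infty\le\|q\|$. For degrees above $J$, differentiate the formula for $V^\sharp$. Then (C.4) and (C.8) give $\|W^\sharp\|_{C^2}\prec d^{-2k}$. Altogether,
$$|W_{>k}(\theta_t)|+|\nabla_SW_{>k}(\theta_t)|\prec d^{-1},\qquad\|W_{>k}\|_{C^2}\prec d^{(k-2)/2}.\tag{C.9}$$

**Step 3: degrees below $k$.** Let $\mathcal E(p,q)=\mathrm E[\rho\,(2pq+\nabla_Sp\cdot\nabla_Sq)(\theta)]$. For $q\in\mathcal H_j$ with $j\le k-2$ even, (B.1) gives
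$$\frac d{dt}\langle V,q\rangle_1=-\varepsilon^{-1}\mu_j\,\mathcal E(V,q).$$
We apply $\delta$ to this identity. By Lemma C.3 and (C.8), varying $\rho$ and $\theta$ in $\mathcal E$ contributes $O_\prec(M\sqrt d\,\|q\|_1)$. By Step 2, $\mathcal E(W_{\ge k},q)\prec M\|q\|_1$.

For $p\in\mathcal H_i$ with $i\le k-2$, write $\nabla_Sp\cdot\nabla_Sq=\sum_l\partial_lp\,\partial_lq-ij\,pq$. Then (C.3), Lemma C.3, (A.2) and $\|Q^s\|_{op}\le2d^{-1/3}$ give
$$\mathcal E(p,q)=M\big(\langle p,q\rangle_1+o(1)\|p\|_1\|q\|_1\big).$$
It follows that
$$\dot W_j=-\varepsilon^{-1}\mu_jM\,(W_j+r_j),\qquad\|r_j\|_1\le o(1)\|W_{<k}\|_1+d^{1/2+o(1)}.$$
The rate is positive and $W_j$ starts at zero. So $\sup_t\|W_j\|_1\le\sup_t\|r_j\|_1$, however large the rate is. Summing over $j$, absorbing the $o(1)$ term and using (A.2)–(A.3), we obtain
$$\|W_{<k}\|_1\prec\sqrt d,\qquad\|W_{<k}\|_{C^2}\prec d^{(k-2)/2}.\tag{C.10}$$

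**Step 4: degree $k$.** By the addition formula, $V_k(v)=h(v)-\varepsilon d^{-1}N_k\mathrm E[s\rho P_k(v\cdot\theta)]$. We differentiate and use (A.1), (C.3) and (C.8). The term containing $\delta\ell$ is $O_\prec(\Lambda d^{-1/2})$. In the other term we replace $\rho$ by $M^s$ and $\mathrm{He}_{k-1}$ by $\mathcal A$. This gives
$$W_{t,k}(v)=\delta h(v)-\frac{\varepsilon\Lambda}{2(k-1)!}\sum_sM^s_t\,\mathrm E_s[\mathcal A(Z)\,s\,v\cdot\delta\theta_t]+O_\prec(\Lambda d^{-1/3}).$$

By (C.5), $s\,\delta\theta_t=\int_0^t\Pi_{t,u}\nabla_SW_u(\theta_u)\,du$. Degree zero contributes nothing, and degrees above $k$ contribute $O_\prec(d^{-1})$ by (C.9). For $2\le j\le k$, the identity $\Pi_{t,u}\theta_u=\theta_t$ gives
$$v^\top\Pi_{t,u}\nabla_SW_{u,j}(\theta_u)=v^\top\Pi_{t,u}\nabla W_{u,j}(\theta_u)-j\,W_{u,j}(\theta_u)\,v\cdot\theta_t.$$
Lemma C.3, Step 2 and (C.10) give $W_{u,j}(\theta_u)\prec1$. The last term is therefore $O_\prec(d^{-1/2})$. Applying Lemma C.4 to the first term, we conclude that
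$$W_{t,k}(v)=\delta h(v)-\int_0^t\Gamma_{t,u}W_{u,k}(v)\,du+O_\prec(\Lambda d^{-1/3}).\tag{C.11}$$

This Volterra equation is stable. By (C.1) and $|\bar\Sigma|\le1$, we have $|\Gamma_{t,u}|\le K_d\,\varepsilon M_t\,e^{c_d(t-u)}$ with $K_d=(\log\log d)^C$ and $0\le c_d=o(1)$. Suppose that $x_t=r_t-\int_0^t\Gamma_{t,u}x_u\,du$. Then $I_t=\int_0^te^{-c_du}|x_u|\,du$ satisfies
$$\dot I\le\sup|r|+K_d\,\varepsilon M_t\,I.$$
Since $\int\varepsilon M\le C$ and $e^{CK_d}=d^{o(1)}$, we get $\sup|x|\prec\sup|r|$. Comparing (C.11) with (B.3) therefore yields
$$\|W_k-\alpha\,\delta h\|_\infty\prec\Lambda d^{-1/3}.\tag{C.12}$$

**Step 5: conclusion.** By (C.3), (C.8) and Lemma C.3, $\|\delta\Sigma\|_{op}+\|\delta Q\|_{op}\prec\sqrt d$. Next,
$$\delta\Pi_{t,u}=s\int_u^t\Pi_{t,t'}\big(D^2B\,\delta\theta+D(\delta B)\big)\Pi_{t',u}\,dt',$$
where $D(\delta B)$ is given by (B.2) with $W$ in place of $V$. Using (C.8)–(C.10), and Lemma C.3 for $W_k$, we find $\|\delta R\|_{op}\prec d^{(k-2)/2}$.

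Also $\delta M^s\prec M$, so $\delta\Gamma\prec d^{(k-2)/2}$. The Volterra bound then gives $\delta\alpha\prec d^{(k-2)/2}$. With (C.9), (C.10) and (C.12), this shows $\|\delta(V^\flat-\alpha h)\|_\infty\prec\Lambda d^{-1/3}$.

We now divide by $\sqrt{N_k}\asymp d^{k/2}$. This gives $|\nabla_\xi\alpha|\prec d^{-1}$ and the middle column below.

| Entry of $X$ | Operator norm of $D_\xi$ | Logarithm of net size |
|---|---|---|
| first | $\prec d^{-7/12}$ | $Cd$ |
| second and third | $\prec d^{-2/3}$ | $Cd$ |
| fourth | $\prec d^{5/6-k/2}$ | $Cd^{k-2}$ |

Up to a constant, the norm of each entry is a maximum of linear functionals over a net of the indicated size. The Gaussian maximal inequality costs the square root of the last column. The resulting bounds are $d^{-1/12}$, $d^{-1/6}$ and $d^{-1/6}$, up to $d^{o(1)}$. ∎

## Appendix D: Proof of Lemmas in Appendix C

### D.1 Proof of Lemma C.1

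Let $H(x)=d^{-1/2}\langle\mathbf G,x^{\otimes k}\rangle$, where $\mathbf G$ has independent standard Gaussian entries. Its covariance on $S$ is $(\theta\cdot v)^k/d$.

Write $q^k=\sum_j\pi_jP_j(q)$. Here $\pi_j\ge0$, $\sum_j\pi_j=1$, and $\pi_k=1-O(1/d)$ by (A.1). So $H$ has the law of $\sum_j\sqrt{\pi_j/d}\,Y_j$ on $S$. The net bound $\|Y_j\|_\infty\le C\sqrt d$ gives a coupling with $\|H-h\|_\infty=O(d^{-1/2})$. By polarization, it suffices to prove the lemma for $H$.

Fix $\theta_1,\dots,\theta_n$. On the orthogonal complement of their span, the matrices $\nabla^2H(\theta_i)$ are jointly Gaussian GOE matrices. Their off-diagonal covariances are $k(k-1)(\theta_i\cdot\theta_j)^{k-2}/d$, and each has spectral edge $kE_\infty$.

For (a), take $n=1$. The sum of the top $K$ eigenvalues of this GOE matrix is $\sqrt K$-Lipschitz in Frobenius norm, with mean at most $K(kE_\infty+o(1))$. So its $K$-th eigenvalue exceeds $kE_\infty+\delta/2$ with probability at most $e^{-cK\delta^2d}$. For large $K$, this permits a union bound over a $c\delta$-net of $S$. Interlacing and the bounded third derivative of $H$ prove (a), with $K+1$ in place of $K$.

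For (b), Wick's formula gives the stated mean. Truncate the spectra at a large constant, which changes the mean by $o(1)$. The normalized trace is then $O(1/d)$-Lipschitz in the underlying standard Gaussians. A fixed deviation thus has probability at most $2e^{-cd^2}$, and we take a union bound over a net of $S^n$. On the event $\|H\|_\infty\le C$, the truncation has no effect, and restoring the $n$ removed directions changes the normalized trace by $O(1/d)$. ∎

### D.2 Proof of Lemma C.2

Let $\Psi(x)=h(x)-E_\infty|x|^k$. By homogeneity and Lemma C.1(a), on the ball of radius $2$ the matrix $\nabla^2\Psi$ is bounded and has fewer than $K$ eigenvalues above $C\delta$.

Let $G$ be a Sobolev function of a standard Gaussian vector, with values in this ball. Realize the vector as the endpoint of a Brownian motion on $[0,1]$. By the Clark–Ocone formula, the martingale $G_t=\mathbb E[G\mid\mathcal F_t]$ has diffusion matrix $\varsigma_t=\mathbb E[DG\mid\mathcal F_t]$, and $\mathbb E\int_0^1\|\varsigma_t\|_F^2\,dt\le4$. Itô's formula gives an approximate Jensen inequality:
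$$\mathbb E\Psi(G)-\Psi(\mathbb EG)=\tfrac12\,\mathbb E\int_0^1\operatorname{tr}\big(\nabla^2\Psi(G_t)\varsigma_t\varsigma_t^\top\big)dt\le C\delta+CK\,\mathbb E\|DG\|_{op}^2.\tag{D.1}$$

Regard $F$ as a function of a Gaussian vector $g$ through $g/|g|$. It has mean zero, and its derivative is $O(d^{-9/20})$ in every $L^p$. Then (D.1) gives $\mathbb Eh(F)\le E_\infty+C\delta+o(1)$.

By the Poincaré inequality, $h(F)$ and all ordered eigenvalues of $\nabla^2\Psi(F)$ lie within $d^{-1/4}$ of their means outside a negligible set. This proves the first assertion. Denote the mean eigenvalues by $\bar\lambda_1\ge\bar\lambda_2\ge\cdots$. On tangent vectors, $\operatorname{Hess}h=\nabla^2\Psi+k(E_\infty-h)I$. It thus remains to prove $\bar\lambda_1\le C\sqrt\delta$.

We may assume $\bar\lambda_1>2\delta$. Since $\bar\lambda_K\le\delta$, some $i<K$ satisfies $\bar\lambda_i\ge\bar\lambda_1/2$ and $\bar\lambda_i-\bar\lambda_{i+1}\ge\delta/K$. Choose a smooth function that rises from $0$ to $1$ in the middle third of this gap, and apply it to $\nabla^2\Psi(F(g))$. The resulting matrix satisfies $0\preceq P(g)\preceq I$, and its derivative is $O(d^{-9/20})$ in every $L^p$. Outside a negligible set, it is the projection onto the top $i$ eigenvectors.

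We select a vector in its range that depends stably on $g$. Let $g'$ be an independent Gaussian vector, and let $u_0$ be a measurably chosen unit top eigenvector of $\nabla^2\Psi(F(g'))$. Set
$$n=\lceil d^{1/5}\rceil,\qquad g_l=g'\cos\frac{\pi l}{2n}+g\sin\frac{\pi l}{2n},\qquad u=P(g_n)\cdots P(g_1)u_0.$$
Then $|u|\le1$, and $\|D_gu\|_{op}$ is $O(nd^{-9/20})=o(1)$ in $L^2$.

Position and velocity along this arc are independent standard Gaussian vectors. Hence $\mathbb E\|P(g_{l+1})-P(g_l)\|_{op}^2=O(d^{1/10}/n^2)$. When all the $P(g_l)$ are the projections just described, step $l+1$ reduces the squared length by at most $\|P(g_{l+1})-P(g_l)\|_{op}^2$. Therefore $\mathbb E|u|^2=1-o(1)$, and
$$\mathbb E\,\nabla^2\Psi(F)[u,u]\ge\bar\lambda_1/2-o(1).$$

For $0<r\le1$, apply (D.1) to $F\pm ru$ conditionally on $g'$. The conditional means have length at most $r$, and $k\ge4$. So
$$\mathbb E\Psi(F\pm ru)\le Cr^4+C\delta+o(1).$$
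Averaging the two Taylor expansions cancels the odd terms and gives
$$\tfrac12\sum_\pm\mathbb E\Psi(F\pm ru)\ge-\delta+r^2\bar\lambda_1/4-Cr^4-o(1).$$
The choice $r=\delta^{1/4}$ yields $\bar\lambda_1\le C\sqrt\delta$. ∎

### D.3 Proof of Lemma C.3

We prove by induction that $p(\theta_t)\prec A_j\|p\|$ on $\mathcal H_j$, starting from $A_0=1$. Apply the hypothesis to each $\partial_ip$. Minkowski's inequality and (A.2) give
$$|\nabla p(\theta_t)|\prec\sqrt d\,A_{j-1}\|p\|.$$
The Poincaré inequality and (C.1) then give $p(\theta_t)-\mathrm E_sp(\theta_t)\prec A_{j-1}\|p\|$.

The mean vanishes for odd $j$. For $j\le k-2$ it is $O(\|p\|)$, by the bound on $Q^s_t(p,1)$. In these cases we may take $A_j=A_{j-1}$. For even $j\ge k$, Euler's identity gives $|p|\le|\nabla p|$, and we take $A_j=\sqrt d\,A_{j-1}$.

Thus $A_j=1$ for $j\le k-1$, and $A_{j-1}=d^{(j-k)/4}$ for even $j\ge k$. This proves the bounds on $p$ and $\nabla p$. The Hessian bound follows by applying the gradient bound to each $\partial_ip$. ∎

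### D.4 Proof of Lemma C.4

We first show that the joint cumulant of $n\le2k-1$ regular functions satisfies
$$\operatorname{cum}(F_1,\dots,F_n)\prec d^{1-n}.\tag{D.2}$$
We use the recursion of Nourdin and Peccati (2010). Let $O_t$ be the Ornstein–Uhlenbeck semigroup, and put $\{F,G\}=\nabla F\cdot\int_0^\infty e^{-t}O_t\nabla G\,dt$. Gaussian integration by parts gives, as formal series in $\lambda$,
$$\mathbb E[(G-\mathbb EG)e^{\lambda\cdot F}]=\sum_i\lambda_i\,\mathbb E[\{F_i,G\}e^{\lambda\cdot F}].$$
Dividing by $\mathbb Ee^{\lambda\cdot F}$ and comparing coefficients, we obtain
$$\operatorname{cum}(G,F_1,\dots,F_n)=\sum_i\operatorname{cum}\big(\{F_i,G\},(F_l)_{l\ne i}\big).$$
By the product rule, Hölder's inequality and contractivity of $O_t$, the function $d\cdot\{F,G\}$ satisfies the regularity bounds with one derivative fewer. Induction proves (D.2).

Let $\mathcal A(z)$ be the coefficient of $\lambda^{k-1}/(k-1)!$ in $e^{\lambda z}/\mathrm E_se^{\lambda Z}$. The odd cumulants of $Z$ vanish. Its variance is $v^\top\Sigma^s_{t,t}v=1+O(d^{-1/3})$, because $\bar\Sigma^s_{t,t}=1$. Its even cumulants of orders $4$ to $k$ are $\prec d^{-1}$ by (C.2) and (D.2). Thus $\mathcal A(Z)-\mathrm{He}_{k-1}(Z)\prec d^{-1/3}$.

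Put $G=\sqrt d\,\theta_u$ and $b=\Pi_{t,u}^\top v$. The quantity in the lemma equals
$$j\,d^{-(j-1)/2}\big\langle\mathbf P,\ \mathrm E_s[\mathcal A(Z)\,G^{\otimes(j-1)}\otimes b]\big\rangle,\qquad d^{-(j-1)/2}\|\mathbf P\|_F\asymp\|p\|_1.$$
Expand the expectation into cumulants. This gives a sum over partitions of $k-1$ copies of $Z$, $j-1$ copies of $G$, and $b$. Division by $\mathrm E_se^{\lambda Z}$ removes exactly the partitions that have a block made only of copies of $Z$.

Consider a block with $q$ copies of $Z$ and $n\ge1$ vectors. By (C.2) and (D.2), its cumulant tensor has operator norm $\prec d^{1-(n+q)/2}$, with an extra factor $d^{-1/2}$ if the block contains $b$. The Frobenius norm of an $n$-tensor is at most $d^{(n-1)/2}$ times its operator norm. The block therefore has Frobenius norm
$$\prec d^{(1-q)/2}\ \text{ without }b,\qquad\prec d^{-q/2}\ \text{ with }b.\tag{D.3}$$

Blocks made only of copies of $G$ are treated together. Fix the set of $n\le k-1$ positions that they occupy. Summing over its partitions gives $\mathrm E_sG^{\otimes n}$, and only the traceless part of this tensor contributes against $\mathbf P$. That part vanishes for odd $n$. For even $n\le k-2$, it has Frobenius norm $O(1)$ by (A.2) and the bound on $Q^s_u$.

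Suppose that $l$ blocks contain copies of $Z$. By (D.3), the corresponding term is $\prec d^{(l-k+1)/2}\|p\|_1$ if none of these blocks contains $b$. In that case $l\le j-1$. If one of them contains $b$, the term is $\prec d^{(l-k)/2}\|p\|_1$, and $l\le\min\{j,k-1\}$.

For $j\le k-2$, every term is therefore $\prec d^{-1}\|p\|_1$. For $j=k$, every term is $\prec d^{-1/2}\|p\|_1$ unless each $Z$ is paired with one $G$ and $b$ is alone. There are $(k-1)!$ such partitions, and together they contribute
$$k!\,\Lambda^{-1}\big\langle\mathbf P,\ (\Sigma^s_{t,u}v)^{\otimes(k-1)}\otimes(R^s_{t,u})^\top v\big\rangle.$$
By admissibility, replacing the two matrices by their scalar parts changes this by $O_\prec(d^{-1/3})\|p\|_1$. ∎

## References

Basri, R., Jacobs, D., Kasten, Y. and Kritchman, S. (2019). The convergence rate of neural networks for learned functions of different frequencies. *NeurIPS*.

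Bietti, A. and Mairal, J. (2019). On the inductive bias of neural tangent kernels. *NeurIPS*.

Bordelon, B., Atanasov, A. and Pehlevan, C. (2025). How feature learning can improve neural scaling laws. *ICLR*.

Bowman, B. and Montúfar, G. (2022). Spectral bias outside the training set for deep networks in the kernel regime. *NeurIPS*.

Cao, Y., Fang, Z., Wu, Y., Zhou, D.-X. and Gu, Q. (2019). Towards understanding the spectral bias of deep learning. arXiv:1912.01198.

Chizat, L. and Bach, F. (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*.

Chizat, L., Colombo, M., Colombo, R. and Fernández-Real, X. (2026). Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.

Cugliandolo, L. and Kurchan, J. (1993). Analytical solution of the off-equilibrium dynamics of a long-range spin-glass model. *Phys. Rev. Lett.* 71.

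Damian, A., Lee, J. and Soltanolkotabi, M. (2022). Neural networks can learn representations with gradient descent. arXiv:2206.15144.

Gerbelot, C. and Mourrat, J.-C. (2026). Singular perturbations and hierarchical learning in two-layer neural networks. arXiv:2607.10869.

Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.

Glasgow, M. and Bruna, J. (2026). Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010.

Guionnet, A. and Mazza, C. (2005). Long time behaviour of the solution to non-linear Kraichnan equations. *Probab. Theory Related Fields* 131.

Huang, B. and Sellke, M. (2021). Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847.

Jacot, A., Gabriel, F. and Hongler, C. (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.

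Li, Y., Ma, T. and Zhang, H. (2020). Learning over-parametrized two-layer ReLU neural networks beyond NTK. arXiv:2007.04596.

Martin, S., Biroli, G. and Bach, F. (2026). High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483.

Mei, S., Montanari, A. and Nguyen, P.-M. (2018). A mean field view of the landscape of two-layer neural networks. *PNAS* 115.

Montanari, A. and Urbani, P. (2025). Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269.

Nichani, E., Bai, Y. and Lee, J. (2022). Identifying good directions to escape the NTK regime and efficiently learn low-degree plus sparse polynomials. arXiv:2206.03688.

Nourdin, I. and Peccati, G. (2010). Cumulants on the Wiener space. *J. Funct. Anal.* 258.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.

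Rahaman, N. et al. (2019). On the spectral bias of neural networks. *ICML*.

Sandhu, J. S. and Shi, J. (2024). Sum-of-squares & Gaussian processes I: certification. Preprint.

Saxe, A., McClelland, J. and Ganguli, S. (2014). Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*.

Sellke, M. (2023). The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. arXiv:2305.07956.

Sellke, M. (2025). Tight low degree hardness for optimizing pure spherical spin glasses. arXiv:2504.04632.

Subag, E. (2021). Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.* 74.

Wojtowytsch, S. and E, W. (2020). Can shallow neural networks beat the curse of dimensionality? A mean field training perspective. *IEEE Trans. Artif. Intell.* 1.

Xu, Z.-Q. J., Zhang, Y., Luo, T., Xiao, Y. and Ma, Z. (2020). Frequency principle: Fourier analysis sheds light on deep neural networks. *Commun. Comput. Phys.* 28.

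Yang, Y. and Li, P. (2026). Gradient descent with projection finds over-parameterized neural networks for learning low-degree polynomials with nearly minimax optimal rate. arXiv:2603.21062.
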